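# A sharp logarithmic bound on coordination in the one-dimensional Gross–Pitaevskii mean field game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic mean field game on the line with attractive coupling $gm$, strongly interacting agents are expected to gather, within a short time $\tau^*$, into a soliton of width $\eta\propto1/g$. We determine how much of this behavior the equilibrium equations force. Without external potential or final cost, we consider all equilibria of horizon $T$ with initial variance at most $\Sigma^2$, in the limit $\eta/\Sigma\to0$, $\Lambda=\log(gT^2/\mu\Sigma^3)\to\infty$, where $\mu$ is the control cost. For $\Lambda\ll\Sigma/\eta$, the least time average of $\int m^2$ is asymptotically $\Lambda/(6\sqrt3\,\Sigma)$, against $1/(3\eta)$ for the soliton. The horizon beyond which all these equilibria are close to one soliton is $\tau^*\exp[(1+o(1))\Sigma/2\eta]$. The bounds are attained by explicit soliton trains, whose initial densities depend on the parameters. A lower bound of order $\log g$ persists with a smooth bounded potential and final cost, when all data other than $g$ are fixed.

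---

Mean field games [1,2] describe the Nash equilibria of many agents who interact through their density. Swiecicki, Gobron and Ullmo [3] identified the quadratic games with a non-linear Schrödinger equation in imaginary time. For strong attraction they obtained a simple heuristic picture, developed further in [4]: an arbitrary initial density quickly contracts into a soliton, of height proportional to the coupling $g$, which then moves like a classical particle. Attractive games can have several equilibria, so it is natural to ask how much coordination *every* equilibrium must achieve.

Rigorous work on attractive couplings includes existence and non-uniqueness on the torus [5], oscillating solutions [6], convergence to the ergodic state for weak attraction [7], and a virial obstruction to existence for steeper non-linearities [8]. On the line, the game with coupling $gm$ and no potential is integrable [9]. The same equations govern the weak noise theory of the KPZ equation, where multi-soliton solutions [10] and an inverse scattering solution for particular boundary data [11] are known. To our knowledge, no sharp lower bound valid for all equilibria at strong coupling has been given.

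We show here that, at fixed horizon, the guaranteed concentration grows only like $\log g$. Without potential or final cost we find the exact constant, and the exponentially long horizon at which a single soliton becomes unavoidable. The mechanism is that the pressure of an equilibrium is essentially positive and has to stay bounded, which makes solitons behave as hard rods. Several ingredients are classical: the link between the non-linear Schrödinger equation and the Toda chain [12], the determinant solution of that chain [13], and differential Harnack estimates [14]. Logarithmic spacing of equal solitons goes back to [15], and the role of ranks in the attractive Bose gas is discussed in [16].

The state of an agent follows $dX=a\,dt+\sigma\,dB$ on $\mathbb R$. The agent pays a running cost $\frac\mu2a^2-V$, with $V=U_0+gm$, and a final cost $c_T$. The value function $u$ and the density $m$ solve

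$$
\begin{aligned}
&\partial_tu-\frac{u_x^2}{2\mu}+\frac{\sigma^2}2u_{xx}=V,&& u(\cdot,T)=c_T,\\
&\partial_tm+(am)_x=\frac{\sigma^2}2m_{xx},&& m(\cdot,0)=m_0,
\end{aligned}\tag{1}
$$

with $a=-u_x/\mu$. We take $m_0$ to be a probability density in the Schwartz class, and $U_0,c_T$ to be bounded together with all their derivatives. An *equilibrium* is a bounded classical solution of (1). The game is *free* if $U_0=c_T=0$. We write $m_t=m(\cdot,t)$ and $\langle f\rangle_t=\int f\,m_t\,dx$.

The soliton of [3], its width and its formation time are

$$
m_{\rm s}(x)=\frac1{2\eta\cosh^2(x/\eta)},\qquad \eta=\frac{2\mu\sigma^4}g,\qquad \tau^*=2\pi\sqrt{\mu\eta^3/g}.
$$

We measure an equilibrium by its concentration and its mean payoff,

$$
\mathcal C=\frac1T\int_0^T\!\!\int m^2\,dx\,dt,\qquad W=-\langle u\rangle_0 .
$$

The soliton has $\mathcal C=1/(3\eta)$. Given a length $\Sigma$, we let all parameters vary along a sequence such that

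$$
\eta/\Sigma\to0,\qquad \Lambda\equiv\log\frac{gT^2}{\mu\Sigma^3}\to\infty .\tag{2}
$$

This includes the limit $g\to\infty$ with everything else fixed, which falls under case (a) below.

**Theorem 1.** *Consider the free game in the limit (2), with $\Sigma/(\eta\Lambda)\to z\in[0,\infty]$. Let $\mathcal C_{\min}$ and $\mathcal C_{\max}$ be the infimum and supremum of $\mathcal C$ over all initial densities of variance at most $\Sigma^2$ and all their equilibria. Then $W\sim\frac34gT\mathcal C$ uniformly over these equilibria, and $\mathcal C_{\max}\sim1/(3\eta)$. Moreover:*

*(a) If $z=\infty$, then*
$$
\mathcal C_{\min}\sim\frac{\Lambda}{6\sqrt3\,\Sigma}.
$$

*(b) If $z<\infty$, let $k_*$ be the largest integer with $k_*^2(k_*^2-1)\le12z^2$. Then*
$$
\mathcal C_{\min}\ge\frac{1+o(1)}{3\eta k_*^2},
$$
*with asymptotic equality if $k_*=1$ or $k_*^2(k_*^2-1)<12z^2$.*

*(c) If $z<1$, then uniformly over these equilibria*
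$$
\frac1T\int_0^T\inf_\xi\|m_t-m_{\rm s}(\cdot-\xi)\|_{L^1}\,dt\to0 .
$$
*If $z>1$, this is false.*

The noise does not appear in the formula in (a). Since $\Lambda=2\log(T/\tau^*)-3\log(\Sigma/\eta)+O(1)$, the threshold $z=1$ corresponds to $T=\tau^*\exp[(1+o(1))\Sigma/2\eta]$.

From now on we use units in which $\mu=T=\Sigma=1$, and put $\hbar=\sigma^2$. Then $\Lambda=\log g$ and $\eta=2\hbar^2/g$. Long horizons correspond to large $\hbar$. We study sequences of equilibria under the following hypothesis.

**(H)** *We have $g\to\infty$, $\eta\to0$ and $\langle x^2\rangle_0\le M$ for a fixed $M$. Either the game is free, or $\hbar$, $U_0$ and $c_T$ are fixed.*

The lower bounds come from an exclusion principle.

**Theorem 2.** *Assume (H), and suppose that $3\mathcal C/\log g\to\rho$ and $3\eta\,\mathcal C\to p^2$, with $\rho,p\in[0,\infty)$. Along a subsequence, $m_t$ converges weakly for every $t\in(0,1)$ to a probability measure $\bar m_t$, and*
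$$
\bar m_t([x,x'])\le\rho\,(x'-x)+p\qquad\text{for all }x\le x'.\tag{3}
$$

In particular $\rho$ and $p$ cannot both vanish. For fixed $\hbar,U_0,c_T,m_0$ there is therefore a $c>0$ such that every equilibrium has $\mathcal C\ge c\log g$ once $g$ is large. The next theorem supplies the matching examples.

**Theorem 3.** *Let $g\to\infty$, and let $k$ be integers such that $k^2\eta\log g$ stays between two positive constants. Let $x_1<\dots<x_k$ lie in a fixed bounded interval, with gaps at least $\ell=k\eta\log g$. For suitable initial densities, the free game has equilibria such that*
$$
\sup m\le\frac{1+o(1)}{2\eta k^2},\qquad \mathcal C\le\frac{1+o(1)}{3\eta k^2},\qquad \sup_t\Big|\langle\varphi\rangle_t-\frac1k\sum_j\varphi(x_j)\Big|\to0
$$
*for every continuous $\varphi$ of at most quadratic growth.*

We start with some exact relations, assuming (H). Let $K$ bound $U_0$, $c_T$ and their first two derivatives, with $K=0$ in the free game. The letter $C$ denotes constants that do not vary along the sequence. As in [3], the functions $\Phi=e^{-u/\hbar}$ and $\Gamma=m/\Phi$ satisfy

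$$
-\hbar\,\partial_t\Phi=\tfrac{\hbar^2}2\Phi_{xx}+V\Phi,\qquad \hbar\,\partial_t\Gamma=\tfrac{\hbar^2}2\Gamma_{xx}+V\Gamma.\tag{4}
$$

By parabolic regularity, $u$ has bounded derivatives, $m_t$ is Schwartz uniformly in $t$, and $m>0$ for $t>0$. Taylor's formula for the non-negative function $m$ gives $m_x^2/m\le\frac94\sup_{[x-1,x+1]}(m+|m_{xx}|)$. Thus $m_x^2/m$ also decays rapidly, which justifies the integrations by parts below.

The forward drift $a=\hbar\Phi_x/\Phi$ and the backward drift $b=-\hbar\Gamma_x/\Gamma$ obey

$$
\partial_ta+aa_x+\tfrac\hbar2a_{xx}=-V_x,\qquad \partial_tb+bb_x-\tfrac\hbar2b_{xx}=-V_x.\tag{5}
$$

We set

$$
v=\frac{a+b}2,\qquad \omega=\frac{a-b}2=\frac{\hbar m_x}{2m},\qquad N=gm+\hbar a_x,\qquad \tilde N=gm-\hbar b_x .
$$

In the free game, $N$ and $\tilde N$ are the two neighbors of $gm$ in the Toda chain. We have $\partial_tm+(mv)_x=0$, and adding the equations (5) gives $\partial_t(mv)+\Pi_x=-mU_0'$, with the pressure

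$$
\Pi=mv^2+\tfrac g2m^2+\tfrac\hbar2m\omega_x=mv^2+\tfrac14m(N+\tilde N).\tag{6}
$$

With $P=\int\Pi\,dx$, this yields the virial identities

$$
\frac{d^2}{dt^2}\langle\chi\rangle=\int\chi''\Pi\,dx-\langle\chi'U_0'\rangle,\qquad \frac d{dt}\langle xa\rangle=P-\langle xU_0'\rangle .\tag{7}
$$

The conserved energy of [3] takes the form

$$
\mathcal E=\tfrac12\langle a^2+N\rangle+\langle U_0\rangle.\tag{8}
$$

The rule $\hbar\langle f_x\rangle=-2\langle\omega f\rangle$ shows that $\langle a^2+N\rangle=P+\frac g2\langle m\rangle$. Also $\frac d{dt}\langle u\rangle=\langle V-a^2/2\rangle$ by (1). Hence

$$
\begin{aligned}
g\langle m\rangle&=4\mathcal E-2P-4\langle U_0\rangle,\\
\tfrac d{dt}\langle u\rangle&=3\mathcal E-2P+\tfrac12\langle N\rangle-2\langle U_0\rangle .
\end{aligned}\tag{9}
$$

Next, let $F(x,t)=\int_{-\infty}^xm_t$ be the rank of an agent, and let $\mathcal L=\partial_t+a\partial_x+\frac\hbar2\partial_x^2$. Since $\mathcal LF=\hbar m_x$, the function $w=\hbar a+gF$ satisfies $\mathcal Lw=-\hbar U_0'$, in which the interaction has canceled. Along the optimal process, Itô's formula gives

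$$
a(X_t,t)=\mathbb E\Big[\frac g\hbar\big(F(X_1,1)-F(X_t,t)\big)-c_T'(X_1)+\int_t^1U_0'(X_s)\,ds\ \Big|\ X_t\Big].\tag{10}
$$

Both ranks in (10) are uniformly distributed. If $\chi$ is non-decreasing, the uniform variable most correlated with $\chi(X_t)$ is $F(X_t,t)$, by the rearrangement inequality. Therefore

$$
\langle\chi a\rangle\le2K\langle|\chi|\rangle\qquad\text{for non-decreasing }\chi .\tag{11}
$$

Since $\frac d{dt}\langle x^2\rangle=\hbar+2\langle xa\rangle$, we obtain $\langle x^2\rangle_t\le M_t\equiv M+\hbar t$ in the free game. In the other case of (H), Gronwall's lemma gives $\langle x^2\rangle_t\le C$.

The sign of the pressure is controlled by two estimates of Li–Yau type:

$$
N\ge-2\hbar K,\qquad \tilde N\ge-\hbar\big(t^{-1}+\sqrt K\big).\tag{12}
$$

For the first, $N=w_x$ solves $\mathcal LN+a_xN=-\hbar U_0''$, with $N(\cdot,1)\ge-\hbar K$. Since $N>0$ wherever $a_x>0$, we have $\mathcal LN+\min(a_x,0)N\le\hbar K$. The maximum principle gives the bound.

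For the second, let $\tilde{\mathcal L}=\partial_t+b\partial_x-\frac\hbar2\partial_x^2$. Then $\tilde{\mathcal L}(gF-\hbar b)=\hbar U_0'$, so $\tilde{\mathcal L}\tilde N+b_x\tilde N=\hbar U_0''$. The Fokker–Planck operator $\mathcal Ff=\partial_tf+(af)_x-\frac\hbar2f_{xx}$ satisfies $\mathcal F(mf)=m\tilde{\mathcal L}f$. Thus $q=\max(-m\tilde N,0)$ obeys

$$
\mathcal Fq\le-\frac{q^2}{\hbar m}-\frac g\hbar mq+\hbar Km\qquad\text{where }q>0.\tag{13}
$$

Fix $s>0$ and put $\bar q=\hbar m\,[(t-s)^{-1}+\sqrt K]$ for $t>s$. Then $\mathcal F\bar q=-\hbar m(t-s)^{-2}$, so $\mathcal F(q-\bar q)\le0$ where $q>\bar q$. By Kato's inequality, $\int(q-\bar q)_+dx$ is non-increasing. It tends to zero as $t\downarrow s$ by dominated convergence, so $q\le\bar q$. Letting $s\downarrow0$ proves (12).

We write $Y(t)=\int q\,dx$. By (6) and (12),

$$
\langle N\rangle\le4P+Y,\qquad Y\le\hbar\big(t^{-1}+\sqrt K\big).\tag{14}
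$$

These relations show that the energy determines both concentration and payoff. At least half of the mass lies in $|x|\le2\langle|x|\rangle$, so $\langle m\rangle\ge1/(16\langle|x|\rangle)$ by Cauchy–Schwarz. Evaluating (8) at $t=1$ gives

$$
\mathcal E\ge\frac g{32\langle|x|\rangle_1}-CK.\tag{15}
$$

Since $\langle|x|\rangle\le C\sqrt{1+\hbar}$ and $\hbar^2=o(g)$, it follows that $1+\hbar=o(\mathcal E)$.

By (8) and (12), $\langle a^2+|N|\rangle\le2\mathcal E+C$. The second identity in (7) then gives $|\int_s^tP|\le C\sqrt{(1+\hbar)\mathcal E}=o(\mathcal E)$. For fixed $s>0$, (14) yields $\int_s^1\langle|N|\rangle=o(\mathcal E)$, while $[0,s]$ contributes at most $Cs\mathcal E$. Hence $\int_0^1\langle|N|\rangle=o(\mathcal E)$. Integrating (9), we find, uniformly in $s$ and $t$,

$$
g\int_s^t\langle m\rangle=4\mathcal E(t-s)+o(\mathcal E),\qquad \langle u\rangle_t=-3\mathcal E(1-t)+o(\mathcal E).\tag{16}
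$$

In particular $g\mathcal C\sim4\mathcal E$ and $W\sim\frac34g\mathcal C$.

The payoff is also nearly independent of position. With $K'=(1+\hbar)K$, the first equation in (1) gives

$$
\partial_tu=\tfrac12(a^2+N+gm)+U_0\ge\tfrac12u_x^2-K'.\tag{17}
$$

Integrating along a segment, we get $u(x',t)-u(x,s)\ge-(x'-x)^2/[2(t-s)]-K'$ for $s<t$. Averaging over one endpoint gives

$$
\begin{aligned}
u(x,t)&\ge\langle u\rangle_s-\frac{x^2+\langle x^2\rangle_s}{t-s}-K',\\
u(x,s)&\le\langle u\rangle_t+\frac{x^2+\langle x^2\rangle_t}{t-s}+K'.
\end{aligned}\tag{18}
$$

By (16) and (18), $u/\mathcal E\to-3(1-t)$ locally uniformly on $\mathbb R\times(0,1)$. Now test (17) against $\zeta(t)\varphi(x)$, with non-negative $\zeta\in C_c^\infty(0,1)$ and $\varphi\in C_c(\mathbb R)$, and integrate by parts in time. The result is

$$
\iint\zeta\varphi\,a^2\le\big(\tfrac32+o(1)\big)\,g\,\mathcal C\iint\zeta\varphi .\tag{19}
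$$

This bound carries no weight $m$, so it controls the drift even where there are almost no agents.

We also need to know that noise does not disperse the population over a long horizon. We claim that

$$
\langle|x|\rangle_t\le C,\qquad Y(t)\le Ct^{-3}.\tag{20}
$$

For bounded $\hbar$ this has already been shown, so consider the free game. There $\int_s^tP\le-\langle xa\rangle_s\le\sqrt{2\mathcal EM_s}$, by (7), (8) and (11). Hence (9) gives

$$
\langle u\rangle_{7t/8}-\langle u\rangle_{5t/8}\ge\tfrac34\mathcal Et-2\sqrt{2\mathcal EM_t}\ge\tfrac12\mathcal Et-8M_t/t .
$$

By (18), the increment $\Delta=u(X_t,t)-u(X_{t/2},t/2)$ satisfies

$$
\Delta\ge\tfrac12\mathcal Et-\tfrac8t\big(X_t^2+X_{t/2}^2+3M_t\big).
$$

Markov's inequality then gives $\mathbb P(\Delta<\mathcal Et/4)\le160M_t/(\mathcal Et^2)$.

By (13) and Kato's inequality, $q$ is a subsolution of the Fokker–Planck equation with killing rate $gm/\hbar$. At time $t/2$ it is at most $2\hbar m/t$. The Feynman–Kac formula therefore gives

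$$
Y(t)\le\frac{2\hbar}t\,\mathbb E\exp\Big(-\frac g\hbar\int_{t/2}^tm(X_s,s)\,ds\Big).
$$

The exponential is at most one. Since $\mathcal Lu=gm-a^2/2$, it also equals $e^{-\Delta/\hbar}$ times $\exp(-\hbar^{-1/2}\int a\,dB-\frac1{2\hbar}\int a^2ds)$, and this last factor has mean one. We split according to whether $\Delta\ge\mathcal Et/4$, and use $e^{-\mathcal Et/4\hbar}\le4M_t/(\mathcal Et^2)$. For the free game, with any $\hbar$, we obtain

$$
Y(t)\le\frac{C\hbar}t\min\Big\{1,\frac{M+\hbar t}{\mathcal Et^2}\Big\}.\tag{21}
$$

Now let $D=\int F(1-F)\,dx$, which is half the mean distance between two independent agents. Taking $\chi=\pm1$ in (11) shows that $\langle a\rangle=0$. The mean position is thus constant, and $D\le\langle|x|\rangle\le\sqrt M+2D$. Since $N\ge0$, we may also take $\chi=w$, which gives $g\langle Fa\rangle\le-\hbar\langle a^2\rangle$. Using (8), (9) and (14),

$$
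\dot D=\hbar\langle m\rangle+2\langle Fa\rangle\le\frac{2\hbar}g\big(\langle N\rangle-P\big)\le\frac{2\hbar}g(3P+Y).
$$

Suppose $\hbar>1$. The second moment is bounded up to time $1/\hbar$. Afterwards $\int_{1/\hbar}^tP\le Cg/\hbar$, because $|a|\le g/\hbar$ by (10), and $\int_{1/\hbar}^1Y\le C\hbar^3/\mathcal E$ by (21). With (15), this yields $\sup_tD\le C+C\eta^2\langle|x|\rangle_1$. As $\eta\to0$, the first bound in (20) follows. Then $\mathcal E\ge g/C$, and (21) gives the second.

We can now prove Theorem 2. Multiply the first identity in (7), with $\chi=\sqrt{1+x^2}$, by a non-negative $\zeta\in C_c^\infty(0,1)$, and integrate twice by parts in time. By (20), $\iint\zeta\chi''\Pi$ is bounded. Since $\Pi\ge mv^2+\frac14mN_+-\frac14q-Cm$, it follows that

$$
m\,(v^2+N_+)\ \text{ is bounded in }L^1_{\rm loc}(\mathbb R\times(0,1)).\tag{22}
$$

For $\varphi\in C_c^\infty$, the derivative $\frac d{dt}\langle\varphi\rangle=\langle\varphi'v\rangle$ is then bounded in $L^2_{\rm loc}(0,1)$. Together with (20), this gives a subsequence along which $m_t\to\bar m_t$ weakly, locally uniformly in $t$. The limit is a continuous curve of probability measures.

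The logarithm enters through $h=\log(1+gm)$. With $\theta=gm/(1+gm)$ we have $\theta^2/(1-\theta)\le gm$, so

$$
\hbar\,a\,h_x=2\theta a^2-2\theta av\le2a^2+\tfrac12gmv^2 .
$$

Multiply the identity $gm=N-\hbar a_x$ by $h$ and use $0\le h\le gm$. This gives the pointwise inequality

$$
g\,m\,h\ \le\ 2a^2+g\,m\big(N_++\tfrac12v^2\big)-\hbar\,(ah)_x .\tag{23}
$$

We test (23) against a smooth non-negative $\zeta(t)\varphi(x)$ of compact support and divide by $g\log g$.

On the left, $mh\ge m\log g+m\log m\ge m\log g-1$. On the right, the first term contributes at most $\rho\iint\zeta\varphi$ in the limit, by (19). The second is $O(1/\log g)$, by (22). For the third, note that $h\le\log(1+g)+\sqrt m$ and that $(\hbar/g)^2\cdot\frac32g\mathcal C\to p^2/4$. By Cauchy–Schwarz and (19), applied with $|\varphi'|$, it contributes at most $\frac p2\iint\zeta|\varphi'|$. Since $\zeta$ is arbitrary,

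$$
\int\varphi\,d\bar m_t\le\rho\int\varphi\,dx+\frac p2\int|\varphi'|\,dx .
$$

Letting $\varphi$ decrease to the indicator of an interval, with $\int|\varphi'|=2$, proves (3). ∎

We turn to the bounds in Theorem 1. Take any sequence of equilibria of the free game, centered so that $\langle x^2\rangle_0\le1$. By (12),

$$
2g\langle m\rangle-4\langle\omega^2\rangle=\langle N+\tilde N\rangle\ge-\hbar/t .
$$

Thus $R=\eta m_x/(2m)$ satisfies $\langle R^2\rangle\le\eta\langle m\rangle+\eta\hbar/(2gt)$. Let $\Theta(x)$ be smooth and bounded, with bounded derivative. Expanding a square and integrating the cross term by parts, we get

$$
\eta\langle m\rangle+\big\langle(R+2F-2\Theta)^2\big\rangle\le4\big\langle(F-\Theta)^2\big\rangle+2\eta\langle\Theta'\rangle+\frac{\eta\hbar}{2gt}.\tag{24}
$$

The choice $\Theta=\frac12$ gives $3\eta\langle m\rangle\le1+o(1)$ away from $t=0$. By (16), $3\eta\,\mathcal C\le1+o(1)$.

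Pass to a subsequence along which the limits $p\in[0,1]$ and $\rho\in[0,\infty]$ of Theorem 2 exist. We claim that if $\rho<\infty$, then

$$
p\in\{0,1,\tfrac12,\tfrac13,\dots\}\qquad\text{and}\qquad 1-p^2\le12\rho^2.\tag{25}
$$

Let $p_i(t)$ be the masses of the atoms of $\bar m_t$, and let $\bar X$ be its quantile function. For fixed $\Theta$,

$$
\big\langle(F-\Theta)^2\big\rangle\to\int_0^1\big(r-\Theta(\bar X(r))\big)^2dr .
$$

The infimum of this limit over $\Theta$ is the mean conditional variance of $r$ given $\bar X(r)$, which is $\sum_ip_i^3/12$. So (24) gives $\limsup3\eta\langle m\rangle_t\le\sum_ip_i(t)^3$. Integrating over time intervals, with (16) and Fatou's lemma, we obtain $p^2\le\sum_ip_i(t)^3$ for almost every $t$.

On the other hand, $p_i\le p$ by (3), and $\sum_ip_i\le1$. If $p>0$, then for almost every $t$ the measure $\bar m_t$ must consist of $k=1/p$ atoms of mass $p$. By (3), they are at least $p/\rho$ apart.

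If $\rho=0$, then (3) forces $p=1$, and (25) holds. If $\rho>0$, then $\mathcal E\asymp g\log g$, and (21) gives

$$
\int_0^1tY\,dt\le\frac{C\hbar}{\sqrt{\mathcal E}}+\frac{C\hbar^2}{\mathcal E}\Big(1+\log\frac{\mathcal E}\hbar\Big)\to0 .
$$

The functions $\chi_n=2n^2(\sqrt{1+x^2/n^2}-1)$ grow linearly, increase to $x^2$ with $n$, and satisfy $0\le\chi_n''\le2$. By (6) and (7), $\frac{d^2}{dt^2}\langle\chi_n\rangle\ge-Y/2$. Hence

$$
\langle\chi_n\rangle_t\le(1-t)\langle\chi_n\rangle_0+t\langle\chi_n\rangle_1+\tfrac12\int_0^1sY\,ds .
$$

With (20), this gives $\int\chi_n\,d\bar m_t\le1+C_nt$. Any weak limit of $\bar m_t$ as $t\downarrow0$ therefore has second moment at most one.

If $p=0$, this limit has density at most $\rho$, so its variance is at least $1/(12\rho^2)$. If $p=1/k$, it has $k$ equal atoms spaced by at least $p/\rho$, so its variance is at least $(p/\rho)^2(k^2-1)/12$. In both cases the variance is at least $(1-p^2)/(12\rho^2)$, which proves (25).

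If $z=\infty$, then either $\rho=\infty$, or $p=0$ and $\rho\ge1/\sqrt{12}$. This is the lower bound in (a). If $z<\infty$, then $\rho=zp^2$, and (25) gives $p=1/k$ with $k^2(k^2-1)\le12z^2$. This is the lower bound in (b).

If $z<1$, only $p=1$ remains. Then (16) and (24), with $\Theta=\frac12$, show that $\int_s^1\langle(R+2F-1)^2\rangle\,dt\to0$ for every $s>0$. The function $m(R+2F-1)$ is the space derivative of $\frac\eta2m-F(1-F)$. Therefore

$$
\sup_x|\eta F_x-2F(1-F)|\to0\qquad\text{in measure in }t .
$$

The equation $\eta F_x=2F(1-F)$ is that of the soliton. Center at the median and rescale by $\eta$. Gronwall's lemma gives local uniform convergence of the density to the soliton profile, and Scheffé's lemma gives convergence in $L^1$. This proves the first half of (c).

It remains to construct the extremal equilibria. Choose $0<\lambda_1<\dots<\lambda_k$ with $2\hbar\sum_j\lambda_j=g$, and real numbers $y_1,\dots,y_k$. Set $\lambda_0=y_0=0$, $\lambda_{-j}=-\lambda_j$ and $y_{-j}=y_j$. Consider the positive measure

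$$
\nu=\sum_{i=-k}^k\frac{e^{\phi_i}}{\prod_{j\ne i}|\lambda_i-\lambda_j|}\,\delta_{\lambda_i},\qquad \hbar\phi_i=\lambda_i(x-y_i)-\tfrac12\lambda_i^2(1-t).
$$

By the Cauchy–Binet formula, the $n\times n$ Hankel determinant of its moments is

$$
Z_n=\sum_{|S|=n}A_S,\qquad A_S=e^{\sum_{i\in S}\phi_i}\prod_{i\in S,\ j\notin S}|\lambda_i-\lambda_j|^{-1},
$$

where $S\subset\{-k,\dots,k\}$. Its monic orthogonal polynomials $\pi_n(\xi)$, $0\le n\le2k$, have squared norms $H_n=Z_{n+1}/Z_n$. On the support of $\nu$ they satisfy $\xi\pi_n=\pi_{n+1}+\alpha_n\pi_n+\beta_n\pi_{n-1}$, where $\beta_n=H_n/H_{n-1}$, $\beta_0=\beta_{2k+1}=0$ and $\pi_{2k+1}=0$. Differentiating the orthogonality relations gives $\hbar\partial_x\pi_n=-\beta_n\pi_{n-1}$, and then

$$
\begin{gathered}
\hbar\,\partial_x\log H_n=\alpha_n,\qquad \hbar\,\partial_x\alpha_n=\beta_{n+1}-\beta_n,\\
2\hbar\,\partial_t\log H_n=H_n^{-1}\!\int\xi^2\pi_n^2\,d\nu=\alpha_n^2+\beta_n+\beta_{n+1}.
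\end{gathered}\tag{26}
$$

By substitution, $\Phi=1/H_k$ and $\Gamma=H_{k+1}/g$ solve (4) with $V=\beta_{k+1}=g\Phi\Gamma$. In the original variables,

$$
u=\hbar\log\frac{Z_{k+1}}{Z_k},\qquad m=\frac\eta2\,\partial_x^2\log Z_{k+1}.\tag{27}
$$

The weights were chosen so that the final condition holds exactly. At $t=1$ we have $\phi_{-i}=-\phi_i$, so the map $S\mapsto-S^c$ preserves $A_S$. It exchanges the sizes $k$ and $k+1$, and hence $u(\cdot,1)=0$.

As $x\to\pm\infty$, the sum $Z_{k+1}$ is dominated by the single term $S=\pm S_0$, where $S_0=\{0,\dots,k\}$. So $m$ is a positive Schwartz function of mass $2\hbar\sum_j\lambda_j/g=1$. Finally, (26) gives $gm\le2\partial_tu\le\lambda_k^2$. Thus (27) is an equilibrium of the free game, with

$$
\sup m\le\lambda_k^2/g,\qquad W\le\lambda_k^2/2.\tag{28}
$$

For $k=1$ and $y_1=0$, this is a solution of the type found in [10]:

$$
m=\frac\eta2\,\partial_x^2\log\Big(\cosh\frac x\eta+e^{-\lambda_1^2(1-t)/2\hbar}\Big).
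$$

Its variance is $O(\eta^2)$, and its final density is the soliton profile with twice the width. Hence $2\mathcal E=g/(6\eta)$, and $\mathcal C\sim1/(3\eta)$ by (16). This settles $\mathcal C_{\max}$ and the case $k_*=1$.

To prove Theorem 3, put $\lambda=g/(2\hbar k)$ and take

$$
\lambda_j=\lambda+\frac{j-(k+1)/2}{k\log g},\qquad y_j=x_j-\ell\Big(j-\frac{k+1}2\Big).
$$

The $y_j$ are bounded and non-decreasing, and

$$
\lambda^2=\frac g{2\eta k^2}\asymp g\log g,\qquad \frac\lambda\hbar=\frac1{\eta k}\asymp k\log g .
$$

We locate the mass through the function

$$
\psi(x,t)=\int(x'-x)_+\,m_t(x')\,dx'=\frac\eta2\log\sum_{|S|=k+1}\frac{A_S}{A_{S_0}} .
$$

Describe $S$ by $I=\{i>0:i\notin S\}$ and $J=\{j>0:-j\in S\}$. Then $|J|=|I|$ if $0\in S$, and $|J|=|I|+1$ otherwise.

Divide the indices into three groups: positive, zero and negative. The number of pairs $i\in S$, $j\notin S$ from different groups is

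$$
k^2+k-|I|(k-|I|)-|J|(k-|J|).
$$

Each such pair has $\log|\lambda_i-\lambda_j|=\frac12\log g+O(\log\log g)$. Pairs within a group contribute $O(k^2\log\log g)$ in total, because $\sum_{d\le k}\log(k/d)\le k$. After multiplication by $\eta$, these errors tend to zero.

The time-dependent part of $\frac\eta2\log(A_S/A_{S_0})$ is

$$
-\frac{\eta(1-t)}{4\hbar}\Big(\sum_{j\in J}\lambda_j^2-\sum_{i\in I}\lambda_i^2\Big).
$$

It is $O(1/\log g)$ if $0\in S$, and contains one additional non-positive term otherwise. Uniformly in $S$, $t$ and bounded $x$, we therefore have

$$
\begin{gathered}
\frac\eta2\log\frac{A_S}{A_{S_0}}\le\frac{\Xi(I)+\Xi(J)}2+o(1),\\
\Xi(I)=\frac1k\sum_{i\in I}(y_i-x)+\frac\ell{2k}|I|(k-|I|),
\end{gathered}
$$

with equality up to $o(1)$ when $0\in S$.

Among sets of size $n$, the function $\Xi$ is largest on the top $n$ indices, where it equals $\frac1k\sum_{j>k-n}(x_j-x)$. There are at most $2^{2k+1}$ sets $S$, and $\eta k\to0$. Hence

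$$
\psi(x,t)=\frac1k\sum_j(x_j-x)_++o(1).\tag{29}
$$

To control the tails, note that a set with $|J|=n\ge1$ differs from $S_0$ in $2n$ indices, and that there are at most $(k+1)^{2n}$ such sets. Moving one index changes the logarithm of the product in $A_S$ by at most $Ck\log g\le C'\lambda/\hbar$. For $x\ge\max_jy_j$, the phases contribute at most $-n\lambda_1(x-C)/\hbar$ to $\log(A_S/A_{S_0})$. For $x$ larger than a fixed constant, it follows that

$$
\psi(x,t)\le\frac\eta2\sum_{n\ge1}e^{-n\lambda x/2\hbar}\le e^{-x}.
$$

This estimate does not use the ordering of the $y_j$, so reflection gives the same bound for the left tail. Together with (29), it proves the convergence of $\langle\varphi\rangle_t$ in Theorem 3. In particular (H) holds, and the bounds on $m$ and $\mathcal C$ follow from (28) and $W\sim\frac34g\mathcal C$. ∎

To complete Theorem 1, take the $x_j$ centered and equally spaced by $\ell$. The initial variance is then

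$$
\tfrac1{12}(\eta\log g)^2\,k^2(k^2-1)+o(1).
$$

If $z<\infty$ and $k^2(k^2-1)<12z^2$, this is eventually below one. The choice $k=k_*$ gives the equality in (b).

If $z=\infty$, fix $L<\sqrt{12}$ and take $k=\lfloor\sqrt{L/(\eta\log g)}\rfloor$. The variance tends to $L^2/12<1$, and $\mathcal C\le(1+o(1))\log g/(3L)$. Letting $L\uparrow\sqrt{12}$ proves (a).

For every $z>1$, these constructions are available with some $k\ge2$. The density then never exceeds $\frac14+o(1)$ times the height of the soliton, which proves the second half of (c). ∎

In this letter we have found the extreme values of coordination allowed by the free game for a given bound on the initial variance. The soliton of [3] realizes the upper one. At fixed horizon, the lower one is realized by an almost motionless train of order $\sqrt{g/\log g}$ solitons, and its payoff is smaller by a factor of order $g/\log g$. Thus rapid formation of a single soliton does not follow from the equilibrium equations alone. It requires a selection principle, such as the lowest-cost rule suggested in [3], or further assumptions on the data.

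The lower bounds apply to each admissible initial density, but the densities that attain them vary with the parameters. We have not determined the worst equilibrium for one fixed $m_0$, the exact value at the jumps of $k_*$, or the stability of the trains. The cancellation behind (10) uses both the single space dimension and the linear coupling, so other games would require a different argument.

**References**

[1] J.-M. Lasry and P.-L. Lions, Jpn. J. Math. **2**, 229 (2007).

[2] M. Huang, R. P. Malhamé and P. E. Caines, Commun. Inf. Syst. **6**, 221 (2006).

[3] I. Swiecicki, T. Gobron and D. Ullmo, *An [imaginary time] Schrödinger approach to mean field games*, arXiv:1511.00602.

[4] D. Ullmo, I. Swiecicki and T. Gobron, *Quadratic mean field games*, arXiv:1708.07730.

[5] M. Cirant and D. Tonon, *Time-dependent focusing mean-field games: the sub-critical case*, arXiv:1704.04014.

[6] M. Cirant, *On the existence of oscillating solutions in non-monotone mean-field games*, arXiv:1711.08047.

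[7] M. Cirant and A. Porretta, *Long time behaviour and turnpike solutions in mildly non-monotone mean field games*, arXiv:2101.09965.

[8] M. Cirant and D. Ghilli, *Existence and non-existence for time-dependent mean field games with strong aggregation*, arXiv:2011.00798.

[9] T. Bonnemain, T. Gobron and D. Ullmo, *Lax connection and conserved quantities of quadratic mean field games*, arXiv:2008.07766.

[10] M. Janas, A. Kamenev and B. Meerson, *Dynamical phase transition in large deviation statistics of the Kardar–Parisi–Zhang equation*, arXiv:1606.08738.

[11] A. Krajenbrink and P. Le Doussal, Phys. Rev. Lett. **127**, 064101 (2021).

[12] D. Levi, J. Phys. A **14**, 1083 (1981).

[13] J. Moser, Lecture Notes in Physics **38**, 467 (1975).

[14] P. Li and S.-T. Yau, Acta Math. **156**, 153 (1986).

[15] V. E. Zakharov and A. B. Shabat, Sov. Phys. JETP **34**, 62 (1972).

[16] P. Le Doussal, *Ranked diffusion, delta Bose gas and Burgers equation*, arXiv:2108.09515.
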